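# A Short Proof of the Logarithmic Guarantee for Epidemic Cascade Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outbreak is only partly observed, the missing infections can be estimated by finding a likely cascade through the set $S$ of known cases. For the independent cascade model with transmission probabilities at most $1/2$ and $|S|\ge 2$, Mishra et al. (2023) showed that their algorithm MinCostSteinerTree approximates a root-independent form of the negative log-likelihood within a factor $4\ln|S|$. Their proof relies on the Klein–Ravi theorem for node-weighted Steiner trees, which in turn relies on spider decompositions. We give a short, self-contained proof for the same algorithm, with the same constant. Its main step is a two-case rule for sharing out the weight of a node. The proof uses neither a decomposition nor a linear program, and it also covers nodes observed to be uninfected.

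## Introduction

Surveillance finds some of the people infected in an outbreak and misses others. One way to look for the missed cases is to connect the known ones by a plausible chain of transmissions in the contact network. The likelihood of such a cascade depends on the transmissions that failed as well as on those that succeeded, so the problem differs from the usual Steiner tree problem.

Mishra et al. (2023) formulate this as the CascadeMLE problem and work with a root-independent version of its objective, denoted $\mathrm{Cost}$. Their main result (their Theorem 2) is a $4\ln|S|$-approximation for $\mathrm{Cost}$ when all transmission probabilities are at most $1/2$. They compare $\mathrm{Cost}$ with a node-weighted objective, losing a factor $2$, and then quote the $2\ln|S|$ guarantee of Klein and Ravi (1995). Most of the difficulty lies in the quoted result, so that is the part a simpler proof has to replace.

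**Our Contributions.** Suppose that all transmission probabilities are at most $1/2$ and that at least two infections are observed.

- We prove the $4\ln|S|$ guarantee for $\mathrm{Cost}$ from the definitions, without changing the algorithm. No result of either paper is assumed.
- We bound the price of a greedy step by letting each node pay the nearby trees and then following one path out of each tree (Lemma 2). This takes the place of the spider decomposition. The only property of the optimal solution that it uses is that it connects the observed infections.
- The same argument gives the extension to observed uninfected nodes (their Theorem 3).

## Related Work

Rozenshtein et al. (2016) reconstruct epidemics using Steiner trees. Mishra et al. (2023) include the cost of failed transmissions. Our Lemma 1 is their inequality (7), which we verify one edge at a time. Mishra, Adiga, and Vullikanti (2026) use the same inequality for pooled tests, again followed by a quoted Steiner tree guarantee.

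The greedy rule for node-weighted Steiner trees is due to Klein and Ravi (1995). So is the plan of bounding its ratio by the optimum divided by the number of current trees. Guha and Khuller (1999) improve the constant with other algorithms, and Guha et al. (1999) show that the greedy algorithm is also within a logarithmic factor of the fractional optimum. Koutsoutis et al. (2026) give a simple randomized LP rounding with ratio $O(\log|S|)$, which is a different algorithm from the one analyzed here.

The work closest to ours is that of Bateni, Hajiaghayi, and Liaghat (2013), who pack dual disks of equal radius to approximate the more general prize-collecting Steiner forest problem. Our payments are adapted from this idea. In particular, the amount $\rho-\mathrm{dist}(v,F)$ below is the load that a disk puts on a boundary node in their Lemma 2. Our summation over rounds is the standard one, which they also use. What we add is a payment rule that needs no facts about disks.

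## Preliminaries

**Spread model.** Let $G=(V,E)$ be an undirected contact graph. In the independent cascade model, a newly infected node makes one attempt to infect each susceptible neighbor. The attempt along an edge $e$ succeeds independently with probability $p_e>0$. Put $c_e=-\log p_e$ and $d_e=-\log(1-p_e)$.

**Cost of a cascade.** For a subgraph $T$ of $G$, let

$$\mathrm{Cost}(T)=\sum_{e\in E(T)}c_e+\sum_{\substack{e\notin E(T)\\ e\cap V(T)\neq\emptyset}}d_e. \tag{1}$$

This is equation (4) of Mishra et al. (2023).

**The reconstruction problem.** We are given a set $S$ of observed infections, called *terminals*. A subgraph is *consistent* with $S$ if it is connected and contains $S$. We assume that such a subgraph exists, and write $T^*$ for one of minimum cost.

**Remark.** The exact negative log-likelihood of a rooted cascade omits $d_e$ for edges between nodes infected at the same time. The theorem of Mishra et al. is stated for (1), and so is ours. Their theorem also implicitly needs $|S|\ge2$, since $\ln 1=0$. If $|S|=1$, the algorithm returns the terminal alone, which is optimal under Assumption 1 below.

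## Difference between Our Proof and Earlier Analyses

The central claim in every analysis is that, when $k$ trees remain to be joined, the greedy price per tree is at most $1/k$ times the weight of an optimal solution.

The *spider argument* contracts the current trees in an optimal Steiner tree. It proves by induction that the contracted nodes can be covered by node-disjoint spiders (trees with at most one node of degree above two), each containing at least two of them. It then averages over the spiders.

The *disk argument* sets up a cut relaxation and its dual, and defines disks by a growth process. It distinguishes their interiors from their boundaries, determines how two disks can meet, computes the load on a boundary node, and applies weak duality.

We classify a node only by whether it is near one tree or near several. The statement that a node can afford its payments is then just the greedy rule rearranged. The statement that a tree is paid enough follows by walking along a path until the classification changes. There is no structure to construct and no disjointness to prove. We also do not need to know that $T^*$ is a tree (Lemma 1 of Mishra et al.).

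## Our Approach

**Assumption 1.** *Every edge has $p_e\le 1/2$, so that $0\le d_e\le c_e$.*

Following Mishra et al., give each node $u$ the weight $w(u)=\sum_{e\ni u}d_e$ and each edge $e$ the weight $w(e)=c_e-d_e$. These weights are non-negative. Let $w(T)$ be the total weight of the nodes and edges of $T$.

**Lemma 1.** *Under Assumption 1, every subgraph $T$ of $G$ satisfies $\mathrm{Cost}(T)\le w(T)\le 2\,\mathrm{Cost}(T)$.*

*Proof.* An edge $e$ of $G$ contributes to the two quantities as follows.

| Position of $e$ | To $\mathrm{Cost}(T)$ | To $w(T)$ |
|---|---|---|
| in $T$ | $c_e$ | $c_e+d_e$ |
| not in $T$, with an endpoint in $T$ | $d_e$ | $d_e$ or $2d_e$ |
| no endpoint in $T$ | $0$ | $0$ |

Both inequalities hold in each row. □

Algorithm 1 is MinCostSteinerTree with its Klein–Ravi subroutine written out. It runs on the graph $\hat G$ obtained by subdividing each edge $e$ with a node of weight $w(e)$. We identify a subgraph of $G$ with its subdivision, which has the same weight.

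Every solution contains the terminals, so the subroutine treats them as free, as is standard. Let $w_0$ equal $0$ on $S$ and $w$ on the other nodes of $\hat G$. For a node $v$ and a tree $F$ in $\hat G$, let $\mathrm{dist}(v,F)$ be the least $w_0$-weight of a path from $v$ to $F$, *not counting the endpoints of the path*. In particular, $\mathrm{dist}(v,F)=0$ if $v\in F$.

**Algorithm 1: MinCostSteinerTree**

**Input:** A graph $G$, probabilities $p_e$, and terminals $S$.
**Output:** A tree $\hat T$ consistent with $S$.

1. Construct $\hat G$. Start with one single-node tree for each terminal.
2. While at least two trees remain, perform a *round*:
   - Choose a node $v$ and a set $Q$ of at least two current trees to minimize the ratio
   $$\frac{w_0(v)+\sum_{F\in Q}\mathrm{dist}(v,F)}{|Q|}. \tag{2}$$
   - Take a shortest path from $v$ to each $F\in Q$. Replace the trees that these paths meet by a spanning tree of the union of those trees and the paths.
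3. Delete from the last tree every subdivision node that is a leaf. Return the resulting tree $\hat T$ of $G$, rooted anywhere.

Ties may be broken arbitrarily. For given $v$ and $|Q|$, the best $Q$ consists of the nearest trees, so the algorithm runs in polynomial time. Every current tree contains a terminal.

**Lemma 2.** *Under Assumption 1, let $T$ be a connected subgraph of $\hat G$ containing $S$. If a round starts with $k$ trees and the minimum of (2) is $\rho$, then $k\rho\le w_0(T)$.*

*Proof.* For each node $v$ of $T$, let $Q_v$ be the set of current trees $F$ with $\mathrm{dist}(v,F)\le\rho$. The node $v$ makes the following non-negative payments, and no others.

- If $Q_v=\{F\}$, it pays its whole weight $w_0(v)$ to $F$.
- If $|Q_v|\ge2$, it pays $\rho-\mathrm{dist}(v,F)$ to each $F\in Q_v$.

*No node pays more than its weight.* In the second case, $(v,Q_v)$ is a candidate in (2), so its ratio is at least $\rho$. This says exactly that
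$$\sum_{F\in Q_v}\bigl(\rho-\mathrm{dist}(v,F)\bigr)\le w_0(v).$$

*Every tree $F$ receives at least $\rho$.* Follow a path in $T$ from a terminal of $F$ to a terminal of another tree, and stop at the first node $v$ with $Q_v\ne\{F\}$. Such a node exists, because the last node is at distance $0$ from the other tree. The nodes before $v$ pay their whole weight to $F$, and this totals at least $\mathrm{dist}(v,F)$. If $\mathrm{dist}(v,F)\ge\rho$, we are done. Otherwise $F\in Q_v$, so $|Q_v|\ge2$, and $v$ pays $F$ the remaining $\rho-\mathrm{dist}(v,F)$.

The total paid is therefore at least $k\rho$ and at most $w_0(T)$. □

**Theorem 1** (Theorem 2 of Mishra et al. 2023)**.** *Suppose that Assumption 1 holds and $|S|\ge2$. The tree $\hat T$ returned by Algorithm 1 is consistent with $S$, and $\mathrm{Cost}(\hat T)\le4\ln|S|\cdot\mathrm{Cost}(T)$ for every $T$ consistent with $S$. In particular,*

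$$\mathrm{Cost}(T^*)\le\mathrm{Cost}(\hat T)\le 4\ln|S|\cdot\mathrm{Cost}(T^*).$$

*Proof.* By construction, $\hat T$ is a tree containing $S$, so it is consistent and costs at least as much as $T^*$.

Let $T$ be consistent, and consider a round that reduces the number of trees from $k$ to $k'$. Then $k-k'\ge|Q|-1\ge|Q|/2$. By Lemma 2 and the inequality $1-x\le-\ln x$, the nodes added in this round have total weight at most

$$\rho\,|Q|\;\le\;2\,w_0(T)\,\frac{k-k'}{k}\;\le\;2\,w_0(T)\,(\ln k-\ln k').$$

The number of trees falls from $|S|$ to $1$, so these bounds sum to $2\ln|S|\cdot w_0(T)$. Add the weight of the terminals. Since $w(T)=w(S)+w_0(T)$ and $2\ln|S|\ge1$,

$$w(\hat T)\le w(S)+2\ln|S|\cdot w_0(T)\le2\ln|S|\cdot w(T).$$

Applying Lemma 1 to $\hat T$ and to $T$ gives $\mathrm{Cost}(\hat T)\le4\ln|S|\cdot\mathrm{Cost}(T)$. □

**Remark.** Some implementations of the greedy rule set the weights of nodes already chosen to zero. The proof covers these too: Lemma 2 holds with the current weights, which are at most $w_0$, and newly added nodes still carry their full weight.

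### Observed Uninfected Nodes

Suppose that we observe a set $S_0$ of uninfected nodes as well as a set $S_1$ of infected ones. A connected subgraph is now consistent if it contains $S_1$ and avoids $S_0$. An edge from the cascade to $S_0$ is a failed transmission and costs $d_e$, so the objective (equation (11) of Mishra et al.) is still (1).

Their algorithm for this case, MinCostSteinerTree-Obs-Uninfected, first computes the weights $w$ in $G$. It then deletes $S_0$ and the incident edges, and continues as in Algorithm 1 with $S=S_1$.

**Theorem 2** (Theorem 3 of Mishra et al. 2023)**.** *Suppose that Assumption 1 holds, $|S_1|\ge2$, and $T^*$ has minimum cost among the subgraphs consistent with $(S_0,S_1)$. Then the tree $\hat T$ returned by this algorithm is consistent with $(S_0,S_1)$, and*

$$\mathrm{Cost}(T^*)\le\mathrm{Cost}(\hat T)\le4\ln|S_1|\cdot\mathrm{Cost}(T^*).$$

*Proof.* The subgraph $T^*$ survives the deletion. Lemma 2 and the summation over rounds use nothing about the weights except that they are non-negative, so they apply in the smaller graph and give $w(\hat T)\le2\ln|S_1|\cdot w(T^*)$. The weights were computed in $G$, so Lemma 1 applies unchanged and gives the upper bound. Finally, $\hat T$ contains $S_1$ and avoids $S_0$, which gives consistency and the lower bound. □

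## Conclusions

For transmission probabilities at most $1/2$ and $|S|\ge2$, we derived the $4\ln|S|$ guarantee of MinCostSteinerTree from an edge-by-edge comparison, a payment rule, and a telescoping sum. The last two steps work for arbitrary non-negative node weights, so they also reprove the Klein–Ravi bound for Steiner trees. A natural next question is whether a similar argument yields an algorithm for the exact rooted likelihood, where the cost of an unused edge depends on when its endpoints were infected.
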